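# Optimal Preconditioning of Nondegenerate Systems and Tensors is a Polynomial-Time Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preconditioning a polynomial system and scaling a tensor both ask for a vector of least norm in a group orbit. These problems are geodesically convex, but the general bounds on the distance to the optimum are exponential in the dimension. We show that, for every stable integer input, this distance is controlled by the Hilbert–Mumford margin of the input. Our bound determines the radius of high sublevel sets up to a factor linear in the dimension.

For square polynomial systems that are nonlinear on every line through the origin, we compute the optimal volume-preserving preconditioner in time polynomial in the input size and $\log(1/\varepsilon)$. The previous bound was exponential in the number of variables, and we show that neither hypothesis can be dropped.

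We obtain the same running time for every nonsingular form of degree at least three, and for every cubical tensor with nonzero hyperdeterminant outside format $2\times2\times2$. Finally, any tensor can be scaled to marginals at distance $\delta$ from the boundary of its moment polytope, in randomized time polynomial in the input size, $1/\delta$ and $\log(1/\varepsilon)$.

*Keywords:* preconditioning; geodesic convexity; diameter bounds; tensor scaling.

## 1. Introduction

The cost of solving equations numerically depends on a condition number, and the condition number depends on the coordinates. Let $f$ be a square polynomial system with invertible Jacobian $J$ at a root $\xi$. We may recombine the equations by a matrix $X$ and change the variables by a matrix $Y$. The Frobenius local condition number then becomes

$$\mu_F(X,Y)=\|Xf\circ Y^{-1}\|_W\,\|YJ^{-1}X^{-1}\|_F, \tag{1}$$

where $\|\cdot\|_W$ is the Bombieri–Weyl norm.

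Doğan, Ergür and Tsigaridas [DET25] showed that $\log\mu_F$ is geodesically convex. For $n$ equations of degree $D$, their algorithm comes within $\varepsilon$ of the infimum $\log\mu_F^\star$ in

$$O\big(\log(\mu_F/\mu_F^\star)\;n^2\,(D+2)^{4n-1}\,\varepsilon^{-2}\big)$$

iterations [DET25, Theorem 2.9]. To turn convexity into an efficient algorithm, one also has to know how far away the optimum is.

### Diameter bounds for norm minimization

The quantity (1) is the norm of $(X,Y)\cdot(f\otimes J^{-1})$. Minimizing it is therefore an instance of norm minimization over an orbit [KN79, BFG+19]. Second-order and interior-point methods [AGL+18, BFG+19, HNW23] have cost polynomial in $\log(1/\varepsilon)$ and in a *diameter bound*, that is, a bound on the distance to a near-optimal point.

The general diameter bound of [BFG+19] depends on the reciprocal of the *weight margin*, a worst-case parameter of the representation. For tensors and forms the weight margin is exponentially small, and some 3-tensors have exponential diameter [FR21]. First-order methods make the gradient small without a diameter bound, but their cost is polynomial in $1/\varepsilon$ [BGO+18, BFG+18]. See [DSW26] for recent first-order methods over moment polytopes.

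Better bounds are known for tori [SV14, BLNW20] and under spectral gap assumptions [KLR19]. To our knowledge, no polynomial bound was known even for nonsingular cubic forms.

### Nondegenerate inputs

One may hope that the bad inputs are all degenerate. The obvious approach bounds the diameter through the distance to the degenerate locus. It fails because that distance can be doubly exponentially small.

**Example 1.** The quadrics $2x_0x_{j+1}-x_j^2$, for $0\le j<k$, and $x_k^2$ have no common zero other than $0$. At the point $x_j=2^{1-2^j}$, all but the last vanish, and the last equals $4^{1-2^k}$.

We show that such proximity is harmless. If the norm of an integer vector grows at a definite rate at infinity in every direction, then the growth starts within polynomial distance.

Section 2 states the results. Section 3 proves the diameter bound, and Section 4 analyzes the algorithm. Section 5 treats polynomial systems. Section 6 treats forms and tensors.

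## 2. Preconditioning and the stability margin

### 2.1. The setting

Let $G=G_1\times\dots\times G_r$, where each $G_k$ is $\mathrm{GL}_{n_k}(\mathbb C)$ or $\mathrm{SL}_{n_k}(\mathbb C)$. We embed $G$ block diagonally in $\mathrm{GL}_m(\mathbb C)$, with $m=\sum n_k$. Let $K$ be its unitary subgroup and $\mathfrak p=\mathrm i\,\mathrm{Lie}(K)$ the Hermitian part of its Lie algebra.

Every $g\in G$ is $ke^H$ with $k\in K$ and $H\in\mathfrak p$. We write $|g|=\|H\|_F$, the distance from $K$ to $Kg$ in the space of right cosets. An unadorned matrix norm is the operator norm. A subgroup is *symmetric* if it is Zariski closed and stable under conjugate transposition.

The group acts on
$$W=\mathbb C^m\oplus(\mathbb C^m)^*,\qquad U=W\oplus\mathbb C^s,$$
trivially on $\mathbb C^s$. Put $N=\dim U$. Our inputs are nonzero tensors $v\in U^{\otimes d}$, and we call $v$ *integral* if its coordinates lie in $\mathbb Z[\mathrm i]$.

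This covers polynomials. A form of degree $e$ is a symmetric tensor whose norm is the Bombieri–Weyl norm. If the form has integer coefficients, $e!$ times the tensor is integral. Terms of lower degree are padded with a unit vector of $\mathbb C^s$.

**Definition 2.1.** The *growth rate* of $v$ along $H\in\mathfrak p$ and the *stability margin* of $v$ are
$$\rho(v,H)=\lim_{t\to\infty}\frac{\log\|e^{tH}v\|}{t},\qquad \sigma(v)=\inf_{H\in\mathfrak p,\ \|H\|=1}\rho(v,H).$$

Thus $\rho(v,H)$ is the largest eigenvalue of $H$, acting on $U^{\otimes d}$, that occurs in $v$. In particular $\sigma(v)\le d$. By the Hilbert–Mumford criterion, $\sigma(v)>0$ exactly when $v$ is stable. The margin depends only on which coordinates of $v$ can be made to vanish, not on their sizes.

### 2.2. Precise statement of the diameter bound

**Theorem 2.2.** *If $v$ is integral and $\sigma(v)>0$, then for every $g\in G$,*
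$$|g|\le\frac{6m}{\sigma(v)}\Big(\log\max\{\|v\|,\|gv\|\}+2d\log N\Big).$$

We prove this in Section 3. The dependence on $\sigma(v)$ is optimal for every input, because $\|e^{tH}v\|\le e^{t\rho(v,H)}\|v\|$ for $t\ge0$. Indeed, for $L\ge\log\|v\|+2d\log N$, the radius of the set $\{g:\|gv\|\le e^L\|v\|\}$ lies between
$$L/\sigma(v)\qquad\text{and}\qquad 12mL/\sigma(v).$$

For stable $v$, the margin $\sigma(v)$ is never smaller than the weight margin. In any eigenbasis of $H$, the weights of $v$ span a polytope with $0$ in its interior, and each facet is at least the weight margin away from $0$. In the results below, $\sigma(v)$ is inverse polynomial although the weight margin is exponentially small.

### 2.3. A second order algorithm

Write $F(g)=\log\|gv\|$.

**Theorem 2.3.** *Let $v$ be integral with $\sigma(v)>0$, let $G'\le G$ be symmetric, and let $0<\varepsilon\le1$. Put*
$$R=\frac{6m}{\sigma(v)}\big(\log\|v\|+2+2d\log N\big).$$

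1. *A trust-region Newton method reaches $g\in G'$ with $F(g)\le\min_{G'}F+\varepsilon$ in $O(dR\log(dR/\varepsilon))$ steps.*
2. *Suppose that $v$ is given by its coordinates in a direct sum of tensor products of symmetric powers, and $G'$ by a basis of $\mathfrak p\cap\mathrm{Lie}(G')$ with entries in $\mathbb Q(\mathrm i)$. A deterministic algorithm, which is not told $\sigma(v)$, finds $g\in G'$ within distance $\varepsilon$ of the minimizer. Its bit complexity is polynomial in the input size, $d$, $1/\sigma(v)$ and $\log(1/\varepsilon)$.*

The proof is in Section 4. Below, "polynomial time" means bit complexity polynomial in the dense input size and $\log(1/\varepsilon)$.

### 2.4. Non-linear systems

Let $f\in\mathbb Z[\mathrm i][x_1,\dots,x_n]^n$ have degree at most $D$, with $n\ge2$. Let $J$ be its Jacobian at $\xi\in\mathbb Q(\mathrm i)^n$, and assume that $J$ is invertible. Let $B$ be a nonzero integral multiple of $J^{-1}$, and put $\tau=\log(\|f\|_W\|B\|_F)$.

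**Theorem 2.4.** *Suppose that $f$ is not affine-linear on any line through the origin. Then $\sigma(f\otimes B)\ge1/(Dn)$ for the group $\mathrm{SL}_n\times\mathrm{SL}_n$. Over any symmetric subgroup, given as in Theorem 2.3, a pair with $\mu_F(X,Y)\le e^\varepsilon\mu_F^\star$ is found in*
$$\widetilde O\big(D^2n^2(\tau+D)\log(1/\varepsilon)\big)$$
*Newton steps, and in polynomial time.*

The hypothesis holds whenever all equations have degree at least two and there are no zeros at infinity. The condition $\det X=1$ costs nothing, since (1) is invariant under scaling $X$. A prescribed rational dilation of the variables can be absorbed into $f$. An unrestricted dilation, however, can force an exponentially long output.

**Theorem 2.5.** *For infinitely many $n$ there is a quadratic system with $O(\log n)$-bit integer coefficients, a simple integer root and no zeros at infinity, such that every $(X,Y)\in\mathrm{GL}_n\times\mathrm{GL}_n$ with $\mu_F(X,Y)\le2\mu_F^\star$ satisfies*
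$$\log_2\|Y^{-1}\|\ge2^{\sqrt n-2}.$$
*After adding one variable and one linear equation, the same holds over the special linear groups.*

Both theorems are proved in Section 5.

### 2.5. Forms and tensors

**Theorem 2.6.**

1. *A nonsingular form of degree $d\ge3$ in $n\ge2$ variables has $\sigma\ge(d-2)/n$ under $\mathrm{SL}_n$.*
2. *Let $r\ge3$, $n\ge2$ and $(r,n)\ne(3,2)$. A tensor in $(\mathbb C^n)^{\otimes r}$ with nonzero hyperdeterminant has $\sigma\ge1/(7rn^3)$ under $\mathrm{SL}_n^r$.*

*For all such integral inputs, the vector of least norm in the orbit can be approximated, up to the action of $K$, in polynomial time.*

For a tensor $T\in(\mathbb C^n)^{\otimes r}$, let $\varrho_k(T)$ be the $k$-th marginal of $T/\|T\|$. The *moment polytope* $\mathcal P(T)$ is the closure of the set of tuples of decreasingly ordered spectra $(\operatorname{spec}\varrho_k(gT))_k$. It lies in the affine space of $r$-tuples of vectors with coordinate sum one.

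**Theorem 2.7.** *Let $T$ be integral, and let $p$ and $\delta>0$ be rational. Suppose that $\mathcal P(T)$ contains the ball of radius $\delta$ around $p$ in this affine space. A randomized algorithm finds, with probability at least $1/2$, an element $g$ such that the spectra of the marginals of $gT$ are within $\varepsilon$ of $p$. Its bit complexity is polynomial in the input size, $1/\delta$ and $\log(1/\varepsilon)$.*

The algorithm of [BFG+18] treats all targets, at a cost polynomial in $1/\varepsilon$. Theorem 2.7 is a noncommutative counterpart of the bound of Singh and Vishnoi [SV14] for interior targets. The proofs are in Section 6.

Our results do not cover non-stable vectors, and they give exponential bounds when the margin is exponentially small. In particular, they do not settle the general null cone problem.

## 3. Diameter Bounds in Matrix Groups

We use two classical facts.

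**The Hilbert–Mumford criterion** [MFK94, Wal17]. *Let $w$ be a vector in a rational representation of $G$. Either $e^{tH}w\to0$ as $t\to\infty$ for some $H\in\mathfrak p$, or some homogeneous invariant polynomial of positive degree does not vanish at $w$.*

**The first fundamental theorem** [Wey39]. *The multilinear invariants of vectors and covectors are spanned by products of pairings for $\mathrm{GL}_n$, and by products of pairings and determinants for $\mathrm{SL}_n$.*

Split each copy of $U$ or $W$ into its blocks. The second fact then shows that the $G$-invariant linear functionals on $U^{\otimes a}\otimes W^{\otimes b}$ are spanned by functionals with coefficients in $\{0,\pm1\}$.

Integer invariants with small coefficients are the standard way to bound the *value* of the minimum from below [Bur92, Bos94, BGO+18]. To bound its *location*, we apply them to $v$ together with a variable vector $x\in W$.

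### 3.1. Integer forms attached to a stable vector

**Lemma 3.1.** *Let $v$ be integral, and let $j,k$ be positive integers with $j/k\le\sigma(v)$. There are finitely many forms $P_\nu$ on $W$, of positive degree and with coefficients in $\mathbb Z[\mathrm i]$, whose only common zero is $0$, such that for all $g\in G$ and $x\in W$,*
$$|P_\nu(x)|\le\Big(\sqrt{2m}\,\big(N^{d/2}\|gv\|\big)^{k/j}\,\|gx\|\Big)^{\deg P_\nu}.$$

*Proof.* Fix $x_0\ne0$ and put $w=v^{\otimes k}\otimes x_0^{\otimes j}$. For $\|H\|=1$,
$$\rho(w,H)=k\rho(v,H)+j\rho(x_0,H)\ge k\sigma(v)-j\ge0.$$
So $e^{tH}w$ does not tend to $0$, and an invariant of some degree $e\ge1$ does not vanish at $w$. By polarization and the first fundamental theorem, there is an invariant functional $\Lambda$ with coefficients in $\{0,\pm1\}$ such that
$$P(x)=\Lambda(v^{\otimes ke}\otimes x^{\otimes je})$$
does not vanish at $x_0$. This is a form of degree $je$ with coefficients in $\mathbb Z[\mathrm i]$. Invariance and the Cauchy–Schwarz inequality give
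$$|P(x)|=\big|\Lambda\big((gv)^{\otimes ke}\otimes(gx)^{\otimes je}\big)\big|\le N^{dke/2}(2m)^{je/2}\|gv\|^{ke}\|gx\|^{je}.$$
As $x_0$ varies, these forms have no common nonzero zero. By Hilbert's basis theorem, finitely many of them suffice. ∎

The degrees of the $P_\nu$ may be enormous. Only the ratio $k/j$ enters the estimate, and the algorithm never computes them.

### 3.2. Integer forms cannot be small on two distant balls

The next lemma is a transfinite diameter argument in the tradition of Fekete and Zaharjuta [Fek23, Zah75]. It is closely related to the pullback formula of DeMarco and Rumely [DR07]. We give a direct proof.

**Lemma 3.2.** *Let $g\in G$ and $A\ge1$. Let $P_\nu$ be finitely many forms on $W$, of positive degree and with coefficients in $\mathbb Z[\mathrm i]$, whose only common zero is $0$. Suppose that $|P_\nu|\le A^{\deg P_\nu}$ on*
$$E=\{\|x\|\le1\}\cup\{\|gx\|\le1\}.$$
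*Then $|g|\le6m\log(\sqrt{2m}\,A)$.*

*Proof.* By the Nullstellensatz, the ideal generated by the $P_\nu$ contains all forms of degree at least some $e_0$. By induction on $e$, the forms of degree $e$ are spanned by the products $x^\beta P_{\nu_1}\cdots P_{\nu_l}$ of degree $e$ with $|\beta|<e_0$.

Choose a basis among these products. It has $M=\binom{e+2m-1}{e}$ elements. Each is bounded on $E$ by $CA^e$, where $C$ does not depend on $e$. The coefficient matrix of the basis is nonsingular with entries in $\mathbb Z[\mathrm i]$, so its determinant has modulus at least one.

Write $g=ke^H$, and let $\lambda\in\mathbb R^m$ list the eigenvalues of $H$. Choose unitary coordinates $y$ on $W$ in which $H$ is diagonal, with eigenvalues $\omega=(\lambda,-\lambda)$. This change of coordinates preserves the modulus of the determinant. The set $E$ contains the two polydiscs
$$|y_l|\le(2m)^{-1/2}\qquad\text{and}\qquad|y_l|\le(2m)^{-1/2}e^{-\omega_l}.$$
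By Cauchy's estimates, the coefficient of $y^\alpha$ in any basis element has modulus at most
$$C\,(\sqrt{2m}\,A)^e\exp\big(-\langle\alpha,\omega\rangle^-\big),\qquad t^-:=\max(-t,0).$$
Expanding the determinant gives
$$1\le M!\;C^M(\sqrt{2m}\,A)^{eM}\exp\Big(-\sum_{|\alpha|=e}\langle\alpha,\omega\rangle^-\Big).$$
Take logarithms, divide by $eM$, and let $e\to\infty$. Since $(\log M)/e\to0$, we obtain
$$\mathbb E\,\langle p,\omega\rangle^-\le\log(\sqrt{2m}\,A), \tag{2}$$
where $p$ is uniform on the probability simplex in $\mathbb R^{2m}$.

It remains to bound the left side from below. We have $\langle p,\omega\rangle=\sum_i\lambda_i(p_i-p_{m+i})$. The signs $\epsilon_i$ of the differences $p_i-p_{m+i}$ are independent and uniform, and they are independent of the moduli. Given their sum, $p_i$ and $p_{m+i}$ split it uniformly. Hence
$$\mathbb E|p_i-p_{m+i}|=\tfrac12\,\mathbb E(p_i+p_{m+i})=\tfrac1{2m}.$$
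Jensen's inequality, followed by Khintchine's inequality with the constant $1/\sqrt2$ [Sza76], gives
$$\mathbb E\,\langle p,\omega\rangle^-=\tfrac12\,\mathbb E|\langle p,\omega\rangle|\ge\frac1{4m}\,\mathbb E\Big|\sum_i\epsilon_i\lambda_i\Big|\ge\frac{\|\lambda\|_2}{4\sqrt2\,m}.$$
As $\|\lambda\|_2=|g|$ and $4\sqrt2<6$, the claim follows from (2). ∎

*Proof of Theorem 2.2.* Let $M_0=\max\{\|v\|,\|gv\|\}\ge1$. Apply the inequality of Lemma 3.1 to $g$ and to the identity. The forms $P_\nu$ then satisfy the hypothesis of Lemma 3.2 with $A=\sqrt{2m}\,(N^{d/2}M_0)^{k/j}$. Letting $j/k$ increase to $\sigma(v)$, we get
$$|g|\le6m\Big(\log(2m)+\frac{\log M_0+\frac d2\log N}{\sigma(v)}\Big).$$
Finally, $\log(2m)\le(d/\sigma(v))\log N$. ∎

## 4. Minimizing the Kempf–Ness Function

The method is that of [AGL+18, BFG+19]. We include the analysis in order to account for precision and termination.

*Proof of Theorem 2.3.* Throughout, $H$ ranges over $\mathfrak p\cap\mathrm{Lie}(G')$. For fixed $g$ and $H$,
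$$\phi(t):=F(e^{tH}g)=\tfrac12\log\sum_\omega c_\omega e^{2t\omega},\qquad c_\omega\ge0,\quad|\omega|\le d\|H\|_F.$$
The quantities $\phi'$, $\phi''/2$ and $\phi'''/4$ are the mean, variance and third central moment of a distribution on the numbers $\omega$. Therefore
$$|\phi'|\le d\|H\|_F,\qquad0\le\phi''\le2d^2\|H\|_F^2,\qquad|\phi'''|\le4d\|H\|_F\,\phi''. \tag{3}$$
By Theorem 2.2, the set $\mathcal S=\{F\le\log\|v\|+2\}$ lies in the ball of radius $R$. In particular, $F$ attains its minimum $F^\star$ on $G'$.

*The iteration.* Start at the identity. At the current point $g$, minimize
$$q(H)=\langle\nabla F,H\rangle+\tfrac32\langle H,\nabla^2F\,H\rangle\quad\text{over}\quad\|H\|_F\le\tfrac1{4d},$$
up to an additive error $\eta$, and replace $g$ by $e^Hg$. For $H$ in this ball, (3) shows that $\phi''$ stays within a factor of $3$ of $\phi''(0)$ on $[0,1]$. Hence
$$9\,q(H/9)\le F(e^Hg)-F(g)\le q(H).$$

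Let $\Delta=F(g)-F^\star$. If $g\in\mathcal S$, a minimizer has the form $e^{H_\star}g$ with $\|H_\star\|_F\le2R$. By convexity, the step $H_\star/(8dR)$ decreases $F$ by at least $\Delta/(8dR)$. So the new gap is at most
$$\Big(1-\frac1{72dR}\Big)\Delta+\eta.$$
Take $\eta=\varepsilon/(144dR)$. The accumulated error is at most $\varepsilon/2$, so all iterates lie in $\mathcal S$. The initial gap is at most $dR$. This proves (1).

*Precision.* We store $g$ as a list of rational steps $H$. After $l$ steps, $\|g^{\pm1}\|\le e^l$ and $\|gv\|\ge e^{-l}\|v\|$. Hence $g$, $gv$, $\nabla F$ and $\nabla^2F$ can be evaluated to $b$ bits in time polynomial in $l$, $b$ and the input size. Minimizing a convex quadratic over a ball to error $\eta$ takes polynomial time by the ellipsoid method. The resulting step can be rounded to a length that does not depend on $l$.

*Termination.* Assume $\varepsilon\le1/(4d)$. We stop when we can verify
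$$\|\nabla F(g)\|_F<\tfrac\varepsilon3\,\lambda_{\min}(\nabla^2F(g)). \tag{4}$$
By (3), this implies $\phi'(\varepsilon)>0$ for every $H$ with $\|H\|_F=1$. Thus the minimizer is within distance $\varepsilon$ of $g$.

To see that (4) is reached, let $F(g)\le\log\|v\|+1$ and $\|H\|_F=1$. The points $e^{\pm3RH}g$ lie outside $\mathcal S$, so
$$2<\phi(3R)+\phi(-3R)-2\phi(0)\le9R^2e^{12dR}\phi''(0).$$
Therefore $\nabla^2F(g)\succeq\beta I$ with $\log(1/\beta)=O(dR)$, and the minimizing coset is unique. By (3), $\|\nabla F\|_F^2\le4d^2\Delta$. So (4) holds with a factor of two to spare once $\Delta\le(\varepsilon\beta/12d)^2$.

We run the iteration to this accuracy with the successive guesses $1,\frac12,\frac14,\dots$ for $\sigma(v)$. Each run has polynomial cost, and the first guess below $\sigma(v)$ succeeds. This proves (2). ∎

## 5. Polynomial Systems

### 5.1. The margin of the condition number

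We write $f^{(k)}$ for the homogeneous part of degree $k$. By the Cauchy–Schwarz inequality, $\|f^{(k)}(x)\|\le\|f\|_W\|x\|^k$.

*Proof of Theorem 2.4.* Let $H=(H_1,H_2)$ be traceless and Hermitian, and put $\rho=\rho(f\otimes B,H)$. Let $a_-\le0\le a_+$ and $b_-\le0\le b_+$ be the extreme eigenvalues of $H_1$ and $H_2$.

Put $h=Bf$ and $(X,Y)=(e^{tH_1},e^{tH_2})$. Then
$$\|Yh\circ Y^{-1}\|_W\le\|YBX^{-1}\|_F\,\|Xf\circ Y^{-1}\|_W. \tag{5}$$
Let $u$ be a unit eigenvector of $H_2$ for $b_-$. By hypothesis, $h^{(k)}(u)\ne0$ for some $k\ge2$. The left side of (5) is at least
$$\|Yh^{(k)}(Y^{-1}u)\|\ge e^{(1-k)b_-t}\,\|h^{(k)}(u)\|.$$
Hence $|b_-|\le\rho$. Since $H_2$ is traceless, $b_+\le(n-1)\rho$.

The equations of $f$ are linearly independent because $J$ is invertible. So $\rho(f,H)\ge a_+-Db_+$. Since $B$ is invertible, $\rho(B,H)\ge b_--a_-$. Adding these inequalities gives
$$a_+-a_-\le\rho+Db_++|b_-|\le(2+D(n-1))\rho\le Dn\rho.$$
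Thus $\|H\|\le Dn\rho$, which is the bound on the margin.

Now apply Theorem 2.3 to $v=D!\,f\otimes B$, with $m=2n$, $d=D+3$ and $N=4n+1$. The norm of $(X,Y)\cdot v$ is a constant multiple of $\mu_F(X,Y)$, and $R=O\big(Dn^2(\tau+D\log(Dn))\big)$. ∎

### 5.2. A system with exponentially long preconditioners

*Proof of Theorem 2.5.* Let $k\ge2$, $n=(k+1)^2+k$ and $c=128n^2$. The variables form blocks $x^0,\dots,x^k\in\mathbb C^{k+1}$, with coordinates indexed by $0\le j\le k$, and a block $z=(z_1,\dots,z_k)$. Put $z_0=0$. Define a quadratic map $Q:\mathbb C^n\to\mathbb C^n$, blockwise, by
$$Q^{i+1}_j=\theta_{ij}(x^i_j)^2\ \ (i<k),\qquad Q^0_j=\frac{(x^k_k)^2}{c}+z_j^2,\qquad Q^z_j=x^k_0x^k_j-\frac{(x^k_{j-1})^2}{c}.$$
Here $\theta_{ij}=1/c$ if $i+j\ge k$, and $\theta_{ij}=1$ otherwise. If $Q=0$, then $x^0,\dots,x^{k-1}$, $x^k_k$ and $z$ vanish. The equations $Q^z_k,\dots,Q^z_1$ then force $x^k=0$. So $0$ is the only zero of $Q$.

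Let $u^0$ have all entries $c$ in block $0$ and vanish elsewhere, and let $u^{i+1}=Q(u^i)$. For $i\le k$, the vector $u^i$ is supported in block $i$. Direct computation gives
$$u^k_j=c^{2^k-2^j+1},\qquad Q(u^k)=u^0.$$
We take $f(x)=x-u^0+Q(x-u^0)$ and $\xi=u^0$, so that $J=I$. Multiplying $f$ by $c$ clears denominators without changing $\mu_F^\star$ or the admissible matrices $Y$.

*The infimum is small.* Introduce coordinates $s_i,y^i_j,z'_j$ by
$$x^i_j=u^i_j\,(s_i+t^3y^i_j),\qquad y^i_0=0,\qquad z=t^2z'.$$
Let $X=Y$ be this change of coordinates. The root becomes the unit vector along $s_0$. As $t\to0$, the conjugate of $Q$ tends to the map whose only nonzero components are
$$s_{i+1}=s_i^2,\qquad y^{i+1}_j=2s_iy^i_j\quad(i<k),\qquad s_0=s_k^2.$$
The parts of degree $0$, $1$ and $2$ of the limiting system have squared norms at most $2$, $n+4(k+1)$ and $2n$. Their sum is at most $9n$, so $\mu_F^\star\le3n$.

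*Near-optimal points are far away.* Suppose $\mu_F(X,Y)\le M:=8n$. As in (5), $\|Yf\circ Y^{-1}\|_W\le M$. Hence
$$\|Yf(0)\|\le M,\qquad\|YQ(x)\|\le M\|Yx\|^2.$$
Now $f(0)=u^1-u^0$, and $Q$ is additive on vectors supported in different blocks. So $k$ applications of $Q$ take $f(0)$ to $u^k+u^0$. Consequently
$$c^{2^k}\le\|u^k+u^0\|\le\|Y^{-1}\|\,M^{2^{k+1}}.$$
Since $c=2M^2$ and $k>\sqrt n-2$, the first claim follows.

For the second claim, add a variable $x'$ and the equation $x'=0$. Extend each matrix $X=Y$ above by the diagonal entry $1/\det Y$. This gives $\mu_F^\star\le3(n+1)\le4n$ over the special linear groups. The lower bound is unchanged. ∎

## 6. Applications

### 6.1. Nonsingular forms

That nonsingular forms are stable is classical [MFK94]. The count below is of a standard kind; compare [Ben14].

*Proof of Theorem 2.6(1).* Diagonalize $H$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the weights of the variables. On the span of the first $i$ basis vectors, the partial derivatives of the form have no common nonzero zero. So at least $i$ of them do not vanish identically there. One of these has index at most $n+1-i$. Hence the growth rate satisfies
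$$\rho\ge\kappa_i:=(d-1)\lambda_i+\lambda_{n+1-i}\qquad\text{for all }i.$$
Since $\sum_i\kappa_i=0$,
$$n\rho=\sum_i(\rho-\kappa_i)\ge\kappa_1-\kappa_n=(d-2)(\lambda_1-\lambda_n)\ge(d-2)\|H\|.\qquad∎$$

**Remark 1.** Let two nonsingular integer forms of degree $d\ge3$ have norm at most $M$. By Theorem 2.2, every $g\in\mathrm{GL}_n(\mathbb Z)$ carrying one to the other satisfies
$$\log\|g\|\le\frac{6n^2}{d-2}\big(\log(d!\,M)+2d\log(2n)\big).$$
So integral equivalence of nonsingular forms has certificates of polynomial size.

### 6.2. Tensors with nonzero hyperdeterminant

View $T$ as a multilinear form in $r$ groups of variables $x^1,\dots,x^r$. Its hyperdeterminant is nonzero exactly when its partial derivatives have no common zero in $(\mathbb P^{n-1})^r$ [GKZ94, Chapter 14]. We assume this throughout the subsection. The restrictions on the format say that $r(n-1)\ge2n$.

**Lemma 6.1.** *$T$ does not vanish on any product $A_1\times\dots\times A_r$ of nonzero subspaces whose codimensions add up to $n$.*

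*Proof.* Suppose that it does. Put $c_k=\operatorname{codim}A_k$ and $a_k=n-1-c_k$, so that $\sum a_k\ge n$. On $\prod\mathbb P(A_k)$, the derivatives of $T$ along $A_k$ vanish identically. There remain $c_k$ derivatives for the $k$-th factor, and these are multilinear in the other factors.

We have $\sum c_k\le\sum a_k$ and $c_k\le\sum_{l\ne k}a_l$. By Hall's theorem, each remaining equation can be assigned to a factor in which it is linear, with at most $a_l$ equations assigned to factor $l$. By the multihomogeneous Bézout theorem they have a common zero, a contradiction. ∎

Fix $H$ with $\|H\|=1$ and diagonalize it, with eigenvalues $\lambda^k_i$ in the $k$-th factor. Put $\rho=\rho(T,H)$. Invariance of the hyperdeterminant gives $\rho\ge0$. Define the *depth* of a variable, and a number $S$, by
$$w(x^k_i)=\max_j\lambda^k_j-\lambda^k_i\ge0,\qquad S=\sum_k\max_j\lambda^k_j\ge\frac1n.$$
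The depth of a monomial is the sum of the depths of its variables. The depths of all variables add up to $nS$, and every monomial of $T$ has depth at least $S-\rho$.

**Lemma 6.2.** *Fix $k$. Some of the variables $x^k_i$ can be matched to distinct variables of the other factors so that*
$$S-w(x^k_i)\le b_i+rn\rho\qquad\text{for all }i.$$
*Here $b_i$ is the depth of the variable matched to $x_i^k$, or $0$ if there is none.*

*Proof.* Write $T=\sum_ix^k_iT_i$ and $o_i=S-\rho-w(x^k_i)$, ordered so that $o_1\le\dots\le o_n$. Every monomial of $T_i$ has depth at least $o_i$.

In each other factor, set aside one variable of depth zero. Call the remaining $L=(r-1)(n-1)$ variables $y_1,\dots,y_L$, with depths $u_1\le\dots\le u_L$, and put $u_0=0$. Then
$$\sum_lu_l-\sum_io_i=n\rho. \tag{6}$$

Let $Z_t\subset(\mathbb P^{n-1})^{r-1}$ be defined by $y_{t+1}=\dots=y_L=0$. It has dimension $t$. Let $t\le n$ be least such that $T_{t+1},\dots,T_n$ vanish identically on $Z_t$. For $i\le t$, minimality shows that some $T_{i'}$ with $i'\ge i$ does not vanish on $Z_{i-1}$. Therefore, for the indices $i\le t$,
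$$o_1\le0,\qquad o_2\le u_1,\qquad o_i\le u_{i-1}+(r-2)u_t\quad(i\ge3). \tag{7}$$

The forms $T_1,\dots,T_t$ are hyperplane sections of the Segre variety $Z_t$, so they have a common zero $\zeta\in Z_t$. All the $T_i$ vanish at $\zeta$, and their differentials there are independent because the hyperdeterminant is nonzero. Hence the matrix $(\partial T_i/\partial y_l(\zeta))_{i,l>t}$ has full row rank. A nonzero term of a nonzero maximal minor gives an injection $\iota$ with $\iota(i)>t$ and $\partial T_i/\partial y_{\iota(i)}(\zeta)\ne0$. Thus
$$o_i\le u_{\iota(i)}+\min(t,r-2)\,u_t\qquad(i>t). \tag{8}$$

We claim that $u_t\le n\rho$. This is clear for $t=0$. For $t\ge1$, exactly $(r-2)(n-1)$ indices $l\ge t$ lie outside the image of $\iota$. Combining (6), (7) and (8),
$$n\rho\ge\big((r-2)(n-1)-c\big)\,u_t,$$
where $c=(r-2)(n-2)$ if $t\ge2$, and $c=n-1$ if $t=1$. This proves the claim unless $t=1$ and $r=3$.

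In that case $Z_1$ is the product of a line in one factor and a point $[e]$ in the other. Some column of the above matrix that belongs to the factor of the line is nonzero. Otherwise $T$ would vanish on $\{x^k_1=0\}\times\mathbb C^n\times\mathbb Ce$, contrary to Lemma 6.1. Choose the minor to contain this column. For the corresponding $i$, inequality (8) improves to $o_i\le u_{\iota(i)}$. So we may take $c=n-2$, and the claim follows again.

Match $x^k_i$ to $y_{\iota(i)}$ for $i>t$. Then (7) and (8) give $o_i\le b_i+(r-1)n\rho$ for all $i$, which proves the lemma. ∎

*Proof of Theorem 2.6(2).* Fix $k$. Let $\delta_i=S-w(x^k_i)-b_i$, and let $\Sigma$ be the total depth of the unmatched variables outside the $k$-th factor. Since all depths add up to $nS$, we have $\sum_i\delta_i=\Sigma$. By Lemma 6.2,
$$\Sigma+\sum_i|\delta_i|=2\sum_i\max(\delta_i,0)\le2rn^2\rho.$$

The function $\psi(t)=\min(|t|,|S-t|)$ is 1-Lipschitz, vanishes at $0$, and satisfies $\psi(S-t)=\psi(t)$. With $\Psi_k=\sum_i\psi(w(x^k_i))$, it follows that
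$$\sum_{l\ne k}\Psi_l\le\Psi_k+2rn^2\rho.$$
Summing over $k$ gives
$$\Psi:=\sum_k\Psi_k\le\frac{2r^2n^2\rho}{r-2}\le6rn^2\rho.$$

Suppose that $\rho<S/(7rn^2)$, so that $\Psi+\rho<S$. Call a variable *deep* if its depth exceeds $S/2$. If there are $q$ deep variables, then $|nS-qS|\le\Psi<S$, so $q=n$. A monomial without deep variables has depth at most $\Psi<S-\rho$, so it does not occur in $T$.

Every factor has a variable of depth zero. Setting the $n$ deep variables to zero therefore contradicts Lemma 6.1. Hence $\rho\ge S/(7rn^2)\ge1/(7rn^3)$.

The last assertion of Theorem 2.6 follows from Theorem 2.3. ∎

### 6.3. Prescribed marginals

*Proof of Theorem 2.7.* We use the shifting trick. Take invertible integer $n\times n$ matrices $A_1,\dots,A_r$, and let $a_{k,i}\in\bigwedge^i(\mathbb C^n)^*$ be the wedge product of the first $i$ rows of $A_k$. For rational $q\in\mathcal P(T)$ and $g\in\mathrm{SL}_n^r$, put
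$$F_q(g)=\log\|gT\|+\sum_k\sum_{i<n}(q_{k,i}-q_{k,i+1})\log\|g_ka_{k,i}\|.$$
If $\ell q$ is integral, then $\ell F_q(g)=\log\|gv_q\|$ for an integral tensor $v_q$ of order at most $2r\ell$.

We use the following effective form of the Ness–Mumford description of moment polytopes [BFG+18, Section 2]. *There is a nonzero polynomial in the entries of the $A_k$, of degree at most $(\ell rn)^{O(rn^2)}$, such that $F_q$ is bounded below wherever this polynomial does not vanish.*

Apply this to the fewer than $rn^2$ points
$$q=p+\tfrac\delta2(e_{k,i}-e_{k,j})\in\mathcal P(T),\qquad i\ne j.$$
By the Schwartz–Zippel lemma, random matrices $A_k$ with entries of polynomial bit length are invertible and work for all these points with probability at least $1/2$. Assume that they do.

Fix $H$ with $\|H\|=1$. Gaussian elimination on the rows of $A_k$, in an eigenbasis of $H_k$, gives an ordering $\lambda_{k,1},\dots,\lambda_{k,n}$ of the eigenvalues such that
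$$\rho(a_{k,i},H)=-(\lambda_{k,1}+\dots+\lambda_{k,i})\qquad\text{for all }i.$$
So $F_q$ grows along $H$ at the rate $\rho(T,H)-\langle q,\lambda\rangle$. This rate is nonnegative at each of the chosen points $q$. Therefore
$$\rho(T,H)-\langle p,\lambda\rangle\ge\frac\delta2\max_{k,i,j}(\lambda_{k,i}-\lambda_{k,j})\ge\frac\delta2.$$

Thus $\sigma(v_p)\ge\ell\delta/2$, where $\ell$ is a common denominator of $p$. Also $\log\|v_p\|$ is at most $\ell$ times a polynomial in the input size. The factor $\ell$ cancels in Theorem 2.2. So $\{F_p\le F_p(I)+2\}$ has radius polynomial in the input size and $1/\delta$.

The function $F_p$ satisfies (3) with $d$ replaced by $2r+n$. Its derivatives can be computed from $gT$ and from Gram matrices of the rows of $A_kg_k^{-1}$. The iteration of Section 4 therefore reaches $\|\nabla F_p(g)\|_F\le\varepsilon$ within the stated time.

The $k$-th component of this gradient is
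$$\varrho_k(gT)-\Big(p_{k,n}I+\sum_{i<n}(p_{k,i}-p_{k,i+1})\,\Pi_{k,i}\Big),$$
where the $\Pi_{k,i}$ are the orthogonal projections onto a complete flag. The matrix in parentheses has spectrum $p_k$. The Hoffman–Wielandt inequality completes the proof. ∎
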